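\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\WLC}{\ensuremath{\mathsf{WLC}}}
\newcommand{\dep}{\operatorname{dep}}
\newcommand{\mov}{\operatorname{mov}}
\newcommand{\Red}{\mathcal{R}}
\newcommand{\Exc}{\mathcal{E}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\CE}{\ensuremath{\mathrm{CRC}\cap\mathrm{ES}}}

\begin{document}

\title{How many coordination games can be solved\\ by dominance and symmetry?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Goranko, Kuusisto and R\"onnholm asked whether their strongest principle of
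rational coordination can be strengthened. We consider win-lose coordination
games with $n$ players and $m$ labelled choices each, as $m^n\to\infty$. We show
that strengthenings based on iterated dominance and on the bad symmetries of the
given game increase the number of solved games by a factor of only $1+o(1)$. We
determine how this number grows, and prove a limit law for the number of rounds
of reasoning in a random solved game. About $\log_m n$ rounds are necessary and
sufficient, and iterated reasoning begins to matter at the sharp threshold
$n-1=(m-1)/\log_2 m$.
\end{abstract}

\section{Introduction}

In a \emph{win-lose coordination game} (\WLC{} game), several players make one
choice each, and then they all win or all lose. These games isolate the problem
studied by Schelling \cite{Schelling} and Lewis \cite{Lewis}: the players want
the same thing, but cannot talk to each other.

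Goranko, Kuusisto and R\"onnholm \cite{GKR} investigated what such players can
achieve without conventions. They built a hierarchy of principles from two ideas:
\begin{itemize}
\item[(A)] avoid a choice when a better one is available, and iterate this
reasoning;
\item[(B)] avoid a choice when the symmetries of the game prevent it from being
part of a guaranteed win.
\end{itemize}
Near the bottom of the hierarchy is SW, which prescribes a surely winning choice
if there is one. At the top is \CE{}, which combines (A) and (B). The authors
separate the levels by individual examples, show that some games need many
iterations, and leave open whether \CE{} can be strengthened. We address the
quantitative form of these issues.

\begin{quote}
\emph{How many games can be solved by reasoning of the kinds (A) and (B), and
how deep does the reasoning have to be?}
\end{quote}

Our results hold under the following assumptions.
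\begin{itemize}
\item There are $n\ge2$ players with $m\ge2$ choices each. Games are counted with
labelled players and choices. In asymptotic statements, $n$ and $m$ may vary in
any way such that $m^n\to\infty$.
\item We consider \emph{dominance--symmetry principles}, or \emph{DS principles}
(Definition~\ref{def:ds}). They may eliminate dominated and duplicate choices in
any order. In a game where (B) objects to a choice that is not surely losing,
they may do anything at all. The whole hierarchy of \cite{GKR} is of this kind.
\end{itemize}

The answers are governed by the sequence
\begin{equation}\label{eq:w}
 w_0=1,\qquad w_{k+1}=w_k(1+w_k)^{m-1}.
\end{equation}
We obtain the following results (Theorem~\ref{thm:main}).
\begin{enumerate}
\item[(i)] \CE{} can be strictly improved within the DS principles, but only by
a factor $1+o(1)$ in the number of solved games. Already the weaker principle
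COC, which iterates the selection of optimal choices, is asymptotically best
possible among them.
\item[(ii)] The number of games solved by \CE{} is $w_n$, up to a factor
$(nm)^{O(1+\log_m n)}$. For $m=2$, the numbers $w_k+1=2,3,7,43,\dots$ form
Sylvester's sequence, and about $(1.5979\ldots)^{2^n}$ of the $2^{2^n}$ games are
solved.
\item[(iii)] Among these games, the proportion won within $k$ rounds of
eliminating dominated choices is
\[
 \exp\bigl(-m^{n-k}/w_k\bigr)+o(1),
\]
uniformly in $k$. Almost all of them need more than $\log_m n-1$ rounds in every
order of elimination, and fewer than $\log_m n+3$ rounds suffice.
\item[(iv)] The proportion of them solved by SW is
$\exp(-m^{n-1}/2^{m-1})+o(1)$. So if $(n-1)\log_2m-(m-1)\to-\infty$, then no DS
principle is asymptotically better than SW. If this quantity tends to $+\infty$,
then almost every solved game needs iterated reasoning.
\end{enumerate}

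The closest earlier results that we know of come from graph theory. Eliminating
dominated choices is a multipartite form of \emph{dismantling}, which
characterises cop-win graphs \cite{NW} and extends to relational structures
\cite{BBDL}. Bonato, Kemkes and Pra{\l}at \cite{BKP} proved that almost all
cop-win graphs have a universal vertex; see \cite{Pralat} for several cops. The
two-player case of (iv) is the bipartite counterpart of their theorem, and our
proof for a fixed number of players is in the same spirit. Result (iv) shows for
which arities this phenomenon persists, and (iii) shows what replaces it. The main
new tool is an extremal inequality for elimination orders
(Proposition~\ref{prop:order}).

In game theory, Alon, Rudov and Yariv \cite{ARY} studied the probability of
dominance solvability, and the number of rounds conditional on it, for strict
dominance and independent generic payoffs. There the number of rounds grows with
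the number of choices. In our setting it is typically one when the number of
players is fixed, and it grows with the number of players instead. Work following
\cite{GKR} has also treated repeated \WLC{} games \cite{KR}, which we do not
consider.

\section{Win-lose coordination games and principles}

\subsection{The setting}

Each player has her own copy of $[m]=\{1,\dots,m\}$ as her set of
\textbf{choices}. A \textbf{game} $G$ is given by its set $W_G\subseteq[m]^n$ of
\textbf{winning profiles}. The \textbf{slice} of a choice consists of the
profiles containing it. We write
\[
 N=m^n,\qquad M=m^{n-1},\qquad L=m^{n-2}.
\]
Fixing the choice $c$ of player $i$ gives an $(n-1)$-player game $G[i,c]$. A
\textbf{restriction} of $G$ keeps a nonempty set of choices of each player. A
game is \textbf{all-winning} if it has no losing profile.

The following notions are from \cite{GKR}. A choice is \textbf{surely winning}
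(\textbf{surely losing}) if its whole slice wins (loses). For choices $c,d$ of
player $i$, we say that $d$ is \textbf{at least as good as} $c$, written
$c\preceq d$, if $W_{G[i,c]}\subseteq W_{G[i,d]}$. If the inclusion is proper, then
$d$ is \textbf{better}, and $c$ is (weakly) \textbf{dominated}. A choice is
\textbf{optimal} if it is at least as good as all choices of the same player.

A \textbf{symmetry} of $G$ is a permutation of the $nm$ choices that maps choice
sets onto choice sets and preserves winning profiles. It may permute the players.
For a profile $x$, let $S_i(x)$ consist of the choices of player $i$ that are
images of coordinates of $x$ under symmetries. The profile \textbf{exhibits a bad
symmetry} if $S_1(x)\times\dots\times S_n(x)\not\subseteq W_G$. A choice
\textbf{generates a bad symmetry} if every profile in its slice exhibits one.

\subsection{Principles based on dominance and symmetry}

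We identify a \textbf{principle} P with the map that sends each game to its
restriction to the choices that P allows. As noted in \cite{GKR}, nothing is lost
by this for questions of solvability. P \textbf{solves} $G$ if this restriction
is all-winning. For given $n$ and $m$, let $s(\mathrm P)$ be the set of games
solved by P. We need the following principles of \cite{GKR}.

\begin{itemize}
\item[] \textbf{SW:} \textsf{A player who has surely winning choices keeps only those.}
\item[] \textbf{IOC:} \textsf{A player who has optimal choices keeps only those.}
\item[] \textbf{IRC:} \textsf{Every player discards her dominated choices.}
\item[] \textbf{ES:} \textsf{Every player discards the choices that generate a bad
symmetry, unless all her choices do.}
\end{itemize}

Iterating IOC and IRC until nothing changes gives \textbf{COC} and \textbf{CRC},
respectively. The principle \CE{} allows the choices allowed by both CRC and ES,
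with ES applied to the original game. By \cite{GKR}, every player has such a
choice. The \textbf{depth} $\dep(G)$ is the least number of applications of IRC
after which the game is all-winning. It is finite exactly when CRC solves $G$.

\begin{definition}\label{def:ds}
A game is \textbf{exceptional} if some choice that is not surely losing generates
a bad symmetry. A \textbf{DS principle} is a principle whose restriction of every
non-exceptional game can be reached by removing choices one at a time, where each
removed choice $c$ satisfies $c\preceq d$ for some $d\ne c$ in the current
restriction. No condition is imposed on exceptional games.
\end{definition}

A round that removes several dominated choices at once can be carried out one
choice at a time. Indeed, each removed choice is dominated by an undominated one,
and $\preceq$ is preserved under restriction. Thus SW, IOC, IRC, COC and CRC are
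DS principles. In a non-exceptional game, ES discards only surely losing choices,
and CRC discards these too. So ES and \CE{} are DS principles. The same arguments
cover the other members of the hierarchy in \cite{GKR}. Domination by mixed
strategies adds nothing: if a mixture weakly dominates $c$, then every choice in
its support wins wherever $c$ does.

\begin{example}\label{ex:stronger}
Apply \CE{}, and then apply IRC to what remains. This is a DS principle, and it is
strictly stronger than \CE{}. Consider the two-player game below, where the
colours indicate the players and the edges are the winning profiles.
\begin{center}
\begin{tikzpicture}[scale=0.6,
 one/.style={draw,circle,fill=black,inner sep=1.8pt},
 two/.style={draw,circle,fill=white,inner sep=1.8pt}]
\foreach \y in {1.3,-1.3}{
 \draw[thick] (-1,0)--(-2.5,\y);
 \draw[thick] (1,0)--(2.5,\y);
 \begin{scope}[shift={(-3.5,\y)}]
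  \foreach \t in {0,60,...,300}{\draw[thick] (\t:1)--(\t+60:1);}
  \foreach \t in {0,120,240}{\node[two] at (\t:1){}; \node[one] at (\t+60:1){};}
 \end{scope}
 \begin{scope}[shift={(3.5,\y)}]
  \foreach \t in {0,45,...,315}{\draw[thick] (\t:1)--(\t+45:1);}
  \foreach \t in {0,90,180,270}{\node[one] at (\t:1){}; \node[two] at (\t+45:1){};}
 \end{scope}}
\draw[thick] (-1,0)--(1,0);
\node[one,label=above:$u$] at (-1,0){};
\node[two,label=above:$v$] at (1,0){};
\end{tikzpicture}
\end{center}
No choice is dominated, since all degrees are at least two and there is no
4-cycle. Every symmetry fixes $u$ and $v$, and cycles of equal length can be
exchanged. Hence the edges exhibiting a bad symmetry are exactly those on the
cycles. So \CE{} allows the six endpoints of the other five edges, which does not
guarantee a win. In this restriction $u$ is surely winning, and IRC solves it.
\end{example}

\subsection{Schedules and weights}

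\begin{definition}
A \textbf{schedule} is a sequence of $n(m-1)$ \textbf{steps} $(i,c,d)$, where
$c\ne d$ are choices of player $i$ that are still present, and the step removes
$c$. One profile remains at the end. A game \textbf{fits} the schedule if
$c\preceq d$ holds in the current restriction at every step $(i,c,d)$, and the
last profile wins. A game is \textbf{reducible} if it fits some schedule.
\end{definition}

There are at most $(nm^2)^{nm}$ schedules. Let $\Red_n$ and $\Exc_n$ be the sets
of reducible and exceptional games; we suppress $m$ in the notation. In an
all-winning game every step is permitted. Hence games with a surely winning choice
are reducible, and
\begin{equation}\label{eq:incl}
 s(\mathrm{COC})\cup s(\mathrm{CRC})\subseteq\Red_n,\qquad
 s(\mathrm P)\subseteq\Red_n\cup\Exc_n\quad\text{for every DS principle P.}
\end{equation}

For a real number $w\ge1$, give $G$ the \textbf{weight} $w^{|W_G|}$. Let $Z_n(w)$
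be the total weight of $\Red_n$, and let $\mu_{n,w}$ be the probability
distribution on $\Red_n$ proportional to the weight. Put
\[
 T(w)=w(1+w)^{m-1},
\]
so that the iterates of $T$ satisfy $T^k(1)=w_k$. Weights arise from the following
observation.

\begin{itemize}
\item[($\star$)] Fix a choice $a$ of player $i$ and an $(n-1)$-player game $H$.
The games $G$ in which $a$ is optimal and $G[i,a]=H$ have total weight
$T(w)^{|W_H|}$. If $H$ is reducible, then so are all these games.
\end{itemize}

Indeed, for $b\neq a$ the profile $(b,y)$ is unconstrained if $y\in W_H$, and must
lose otherwise. Starting from $Z_0(w)=w$, we obtain
\begin{equation}\label{eq:lower}
 Z_n(w)\ge Z_{n-1}(T(w))\ge\dots\ge T^n(w).
\end{equation}

By \eqref{eq:w}, we have $w_k^m\le w_{k+1}$ and $w_{k+1}+1\le(w_k+1)^m$. As usual
for such recurrences \cite{AS}, it follows that there is a constant
$\gamma_m\in(1,2)$ with
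\[
 w_k\le\gamma_m^{\,m^k}\le w_k+1\qquad\text{for all }k.
\]
For example, $\gamma_2=1.5979\ldots$ and $\gamma_3=1.669\ldots$ We will also use
the standard bound $\sum_{t\le\varepsilon r}\binom rt\le2^{h(\varepsilon)r}$ for
$\varepsilon\le1/2$, where $h$ is the binary entropy.

\section{The best order of elimination}

The bound \eqref{eq:lower} comes from schedules that treat the players one after
another. We show that no schedule does better, and that interrupting the first
player is costly.

\begin{proposition}\label{prop:order}
Let $n,m\ge2$ and $w\ge1$. The games that fit a given schedule have total weight
at most $T^n(w)$. If the first $m-1$ steps do not all belong to the same player,
then this weight is at most
\[
 T^n(w)\exp\Bigl(-\frac{m^{n-4}}{10nw}\Bigr).
\]
\end{proposition}

\begin{proof}
\emph{Computing the weight.} Give each profile $x$ a value $\omega(x)$, initially
$w$. At a step $(i,c,d)$, for every tuple $y$ of present choices of the other
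players, we \emph{merge} $(c,y)$ into $(d,y)$. This means that we make $(d,y)$ the
parent of $(c,y)$, and multiply $\omega(d,y)$ by $1+\omega(c,y)$. The result is a
tree on $[m]^n$, rooted at the last profile. A game fits the schedule if and only
if the root wins and the parent of every other winning profile wins.

At any time, $\omega(x)$ is the total weight of the assignments of outcomes to $x$
and its current descendants in which $x$ wins and this rule is obeyed. This
follows by induction: a new child either wins, or loses together with all its
descendants. So the required weight is the final value of $\omega$ at the root.

\emph{A potential.} Give each choice a \emph{size} $\sigma$, initially $1$. At a
step $(i,c,d)$, add $\sigma(c)$ to $\sigma(d)$. Sizes lie between $1$ and $m$. For a
present profile $x$, take independent random variables $\xi_j\in\{0,1\}$ with
$\Pr[\xi_j=1]=(\sigma(x_j)-1)/(m-1)$, and define
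\[
 F(x)=\EE\ln T^{\xi_1+\dots+\xi_n}(w),\qquad D(x)=F(x)-\ln\omega(x).
\]
Initially $D=0$ everywhere. At the end all sizes are $m$, so $F=\ln T^n(w)$ at the
root. We need a lower bound on the final value of $D$.

The function $\varphi(u)=\ln(1+e^u)$ is convex, with slope between $0$ and $1$.
Consider a merge of $x=(c,y)$ into $x'=(d,y)$ at a step of player $i$. Put
$J=\sum_{j\ne i}\xi_j$, and
\[
 A=\EE\ln T^J(w),\qquad B=\EE\ln\bigl(1+T^J(w)\bigr).
\]
Jensen's inequality gives $B\ge\varphi(A)>0$. Since
$\ln T(v)=\ln v+(m-1)\ln(1+v)$, we have $F(x)=A+(\sigma(c)-1)B$, and the step
increases $F(x')$ by $\sigma(c)B$. The slope bound gives
$\varphi(F(x))\le\varphi(A)+(\sigma(c)-1)B$. The tangent to $\varphi$ at
$\ln\omega(x)$ gives
\[
 \varphi(F(x))\ge\ln(1+\omega(x))+\frac{\omega(x)}{1+\omega(x)}\,D(x).
\]
Therefore the merge increases $D(x')$ by
\begin{equation}\label{eq:gain}
 \sigma(c)B-\ln(1+\omega(x))\ \ge\
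 B-\varphi(A)+\frac{\omega(x)}{1+\omega(x)}\,D(x).
\end{equation}
The present profiles that do not contain $d$ are unaffected. By induction $D\ge0$
throughout, which proves the first claim.

\emph{The cost of an interruption.} Suppose that one player makes the first $j$
steps, where $1\le j\le m-2$, and another player makes step $j+1$. The first
player then has a present choice $a$ of size $t+1$, with $1\le t\le m-2$. Exactly
$m^{n-2}$ merges in step $j+1$ take place in the slice of $a$. For these, $J$
equals $1$ with probability $\theta=t/(m-1)$, and $0$ otherwise. Writing
$f_l=\varphi(\ln w+l\ln(1+w))$, we get
\[
 B-\varphi(A)=(1-\theta)f_0+\theta f_{m-1}-f_t.
\]
The sequence $(f_l)$ is convex, and
\[
 \delta:=f_0-2f_1+f_2=\ln\Bigl(1+\frac{w^3}{(1+w+w^2)^2}\Bigr)
 \ge\ln\Bigl(1+\frac1{9w}\Bigr)\ge\frac1{10w}.
\]
The sequence remains convex when $f_0$ is replaced by $f_0-\delta$. Hence
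$B-\varphi(A)\ge(1-\theta)\delta\ge\tau$, where $\tau=1/(10mw)$.

By \eqref{eq:gain}, after step $j+1$ there are $m^{n-2}$ present profiles with
$D\ge\tau$. Put a token of \emph{age} $1$ on each of them. Whenever $x$ is merged
into $x'$, move the tokens on $x$ to $x'$ and increase their ages by $1$. Two
properties are preserved.
\begin{itemize}
\item A token of age $r$ lies on a profile with $\omega\ge r$. This holds because
$\omega$ never decreases, and the new value of $\omega(x')$ is at least
$1+\omega(x)$.
\item $D(x)$ is at least the sum of $\tau/r$ over the tokens on $x$, where $r$ is
the age of the token. This follows from \eqref{eq:gain}, because
$\omega(x)/(1+\omega(x))\ge r/(r+1)$ for each token that moves.
\end{itemize}
All tokens reach the root, with ages at most $nm$. So the final value of $D$ is at
least $m^{n-2}\tau/(nm)=m^{n-4}/(10nw)$.
\end{proof}

\begin{example}
Let $n=2$, $m=3$ and $w=1$, and let every step have $d=1$. If player~1 makes both
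her steps first, then $4\cdot5\cdot5=100=w_2$ games fit. If the players alternate,
then $18\cdot5=90$ games fit.
\end{example}

\section{The structure of a typical reducible game}

\subsection{Games with many players}

We show that, as long as $w$ is not too large, one round of reasoning typically
settles the choice of exactly one player. It leaves a random game of the same
kind, with $w$ replaced by $T(w)$.

\begin{definition}
A choice $a$ of player $i$ is a \textbf{leader} of $G$ if the following hold for
every choice $b\ne a$ of player $i$:
\begin{itemize}
\item[(L1)] $a$ is better than $b$;
\item[(L2)] in $G[i,b]$, no player has distinct choices $c,d$ with $c\preceq d$.
\end{itemize}
\end{definition}

A leader is the only optimal choice in the game, so it is unique. A game with a
leader is not all-winning. Both IRC and IOC restrict it to the slice of the leader,
which we identify with $G[i,a]$.

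\begin{lemma}\label{lem:dense}
There is $n_0$ such that the following holds for all $n\ge n_0$, $m\ge2$ and
$1\le w\le m^{2n/3}$. Games $G\sim\mu_{n,w}$ and $H\sim\mu_{n-1,T(w)}$ can be
coupled so that, with probability at least $1-2^{-n}$, the game $G$ has a leader
whose slice is $H$. Moreover,
\[
 Z_n(w)\le(1+2^{-n})\,nm\,Z_{n-1}(T(w)).
\]
\end{lemma}

\begin{proof}
Put $v=T(w)\ge2$. Consider the triples $(G,i,a)$ such that $a$ is optimal for
player $i$ and $G[i,a]$ is reducible, each with the weight of $G$. By ($\star$),
their total weight is $Y=nmZ_{n-1}(v)$. A triple can be drawn in proportion to its
weight as follows. Choose $(i,a)$ uniformly, and choose
$H=G[i,a]\sim\mu_{n-1,v}$. For $b\ne a$, let the profiles $(b,y)$ with $y\in W_H$
win independently with probability $q=w/(1+w)$, and let the other profiles $(b,y)$
lose.

We first bound the probability $\alpha$ that $a$ is not a leader. Fix a choice $c$
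in $H$; its slice in $H$ has $L$ profiles. Compare the weight of all
$(n-1)$-player games in which $c$ has at most $L/10$ winning profiles with the
weight of those in which $c$ is surely winning. The latter games are reducible, so
\[
 \Pr[c\text{ has at most }L/10\text{ winning profiles in }H]
 \le\sum_{t\le L/10}\binom Lt v^{t-L}\le2^{(h(0.1)-0.9)L}\le2^{-0.4L}.
\]
Now fix $H$ in which every choice has more than $L/10$ winning profiles, and fix
$b\ne a$. Then (L1) fails for $b$ with probability $q^{|W_H|}\le e^{-L/(20w)}$.
Let $c\ne d$ be choices of a player other than $i$. For each $y$ with
$(c,y)\in W_H$, the probability that $(b,c,y)$ wins and $(b,d,y)$ loses is at
least $q(1-q)\ge1/(4w)$. These events are independent. So $c\preceq d$ holds in
$G[i,b]$ with probability at most $e^{-L/(40w)}$. Altogether,
\[
 \alpha\le3nm^3e^{-L/(40w)}\le3nm^3\exp(-m^{n/3-2}/40).
\]

Next, let $\beta$ be the probability that $G\sim\mu_{n,w}$ occurs in no triple.
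Suppose that $G$ fits a schedule whose first $m-1$ steps belong to one player. Her
remaining choice is optimal by transitivity, and its slice is reducible, so $G$
occurs in a triple. By Proposition~\ref{prop:order} and \eqref{eq:lower},
\[
 \beta\le(nm^2)^{nm}\exp\bigl(-m^{n/3-4}/(10n)\bigr).
\]
For sufficiently large $n$, both $\alpha$ and $\beta$ are at most $2^{-n-1}$,
whatever the value of $m$.

We have $Y\ge(1-\beta)Z_n(w)$, which gives the stated inequality. Let
$\mathcal L\subseteq\Red_n$ be the set of games having a leader with a reducible
slice. These games correspond bijectively to the triples in which $a$ is a leader.
So $\mathcal L$ has weight $(1-\alpha)Y$, and
$\mu_{n,w}(\mathcal L)\ge1-\alpha-\beta$. On $\mathcal L$, both $\mu_{n,w}$ and the
law of the random triple are proportional to the weight. They can therefore be
coupled to give the same element of $\mathcal L$ with probability at least
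$1-\alpha-\beta$.
\end{proof}

Once $w$ is large, losing profiles are so sparse that dominance typically has a
trivial cause.

\begin{lemma}\label{lem:sparse}
Let $G\sim\mu_{n,w}$. As $n\to\infty$, uniformly in $m\ge2$ and $w>m^{2n/3}$, the
game $G$ has a surely winning choice with probability $1-o(1)$, and is all-winning
with probability $\exp(-m^n/w)+o(1)$.
\end{lemma}

\begin{proof}
Fix distinct choices $c,d$ of one player. The games with $c\preceq d$ have weight
$(1+w+w^2)^M(1+w)^{N-2M}$. They include the games in which $d$ is surely winning,
whose weight is $(w+w^2)^M(1+w)^{N-2M}\le Z_n(w)$. Every reducible game has a pair
$c\preceq d$ with $c\neq d$. So the probability of having no surely winning choice
is at most
\[
 nm^2\Bigl(\Bigl(1+\frac1{w+w^2}\Bigr)^M-1\Bigr)
 \le nm^2\bigl(e^{M/w^2}-1\bigr)\le2n\,m^{1-n/3}=o(1).
\]

Put $\lambda=N/w$. The game is all-winning with probability $w^N/Z_n(w)$. Let
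$\rho_\ell$ be the proportion of the $\ell$-element sets of profiles that avoid
some slice. A game whose losing profiles avoid a slice is reducible, so
\[
 \sum_{\ell}\rho_\ell\binom N\ell w^{-\ell}\le\frac{Z_n(w)}{w^N}
 \le\Bigl(1+\frac1w\Bigr)^N\le e^\lambda.
\]
Since $\rho_0=\rho_1=1$, the left side is at least $1+\lambda$. This proves the
claim when $\lambda\to\infty$.

By passing to subsequences, it remains to treat bounded $\lambda$. Fix $\ell$, and
take $\ell$ independent uniform profiles. They are distinct with probability
$1-o(1)$. They avoid the choice $1$ of a given player with probability at least
$2^{-\ell}$, independently for the $n$ players. Hence $\rho_\ell\to1$. Also
$\binom N\ell w^{-\ell}=(1-o(1))\lambda^\ell/\ell!$. So the left side is at least
$e^\lambda-o(1)$, as required.
\end{proof}

\subsection{Games with few players}

When $n$ is fixed, a union bound over all schedules can be too expensive. We look
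only at the beginning of a schedule, and distinguish cases according to whether
some choice is almost surely winning (cf.\ \cite{BKP}).

\begin{lemma}\label{lem:few}
Fix $n\ge2$ and let $m\to\infty$. Then all but a proportion $o(1)$ of the reducible
games have a surely winning choice.
\end{lemma}

\begin{proof}
Choose $G$ uniformly from all $2^N$ games. It is reducible with probability at
least $2^{-M}$. So it suffices to show that, with probability $o(2^{-M})$, it is
reducible and has no surely winning choice. Note that $M\ge m$ and that $M$ is
polynomial in $m$.

Fix $\varepsilon\in(0,1/2)$ with $h(\varepsilon)\le1/100$. Call a choice
\emph{strong} if at most $\varepsilon M$ profiles of its slice lose. A given choice
is strong with probability at most $2^{-0.99M}$.

\emph{Case 1: $G$ fits a schedule and has no strong choice.} Let
$t=\lceil4/\varepsilon\rceil$, and let $Q$ be the set of profiles present after
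$t$ steps. For large $m$, every present choice has at least
$\varepsilon M-tL\ge\varepsilon M/2$ losing profiles in $Q$. Following the steps
from a removed choice $c$ leads to a present choice $d(c)$. It is at least as good
as $c$ against all tuples of present choices of the other players.

Fix the first $t$ steps and the outcomes on $Q$. Each losing profile
$(d(c),y)\in Q$ forces $(c,y)$ to lose. The forced profiles lie outside $Q$. They
are distinct, since each contains exactly one removed choice. So this case has
probability at most $(nm^2)^t\,2^{-t\varepsilon M/2}\le(nm^2)^t\,2^{-2M}=o(2^{-M})$.

\emph{Case 2: $G$ fits a schedule, and a choice $a$ of player $i$ has $z$ losing
profiles, where $1\le z\le\varepsilon M$.} Consider the first step that is not of
the form $(i,b,a)$. It exists because $n\ge2$. Before this step, only choices
$b\preceq a$ of player $i$ have been removed, and $a$ is present.

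Suppose that the step is $(i,b,b')$ with $b'\ne a$. Then $b\preceq b'$ in $G$. If
$b=a$, then $a$ and $b'$ are both strong, which has probability at most
$2^{-1.98M}$. If $b\ne a$, then the probability that $a$ is strong and
$b\preceq b'$ is at most $2^{-0.99M}(3/4)^M$. Summing over $i,a,b,b'$ gives
$o(2^{-M})$.

Otherwise the step is $(j,c,d)$ with $j\ne i$. Fix $i,a,j,c,d$ and the outcomes on
the slice of $a$. Since $c\preceq d$ in $G[i,a]$ and $z\ge1$, the choice $a$ loses
against some tuple $y_0$ in which player $j$ does not choose $d$. For every
$b\ne a$, at least one of the following holds:
\begin{itemize}
\item $b\preceq a$ in $G$, which has probability $2^{-z}$;
\item $c\preceq d$ in $G[i,b]$, which has probability $(3/4)^L$.
\end{itemize}
Fix a tuple $y$ of choices of the remaining $n-2$ players. Both conditions fail if
$(b,y_0)$ and $(b,c,y)$ win while $(b,d,y)$ loses. These requirements are
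consistent by the choice of $y_0$, so they hold with probability at least $1/8$.
With $u=\min(z,L)$, the probability that one of the conditions holds for $b$ is
thus at most
\[
 \min\bigl(7/8,\ 2(3/4)^u\bigr)\le2^{-u/30}.
\]
Here we use the first bound for $u\le5$ and the second for $u\ge6$.

The events for different $b$ are independent. Using $(m-1)L\ge M/2$, we find that
the total probability is at most $2^{-M}$ times
\[
 n^2m^3\sum_{1\le z\le\varepsilon M}\binom Mz2^{-(m-1)\min(z,L)/30}
 \le n^2m^3\Bigl(\sum_{z\ge1}\bigl(M2^{-(m-1)/30}\bigr)^z+2^{M/100-M/60}\Bigr).
\]
The right side tends to zero.
\end{proof}

\section{On the limits of dominance and symmetry}

\subsection{Exceptional games are rare}

Reducible games are themselves rare, so it is not enough that almost all games are
asymmetric. We need the following finer comparison.

\begin{lemma}\label{lem:exc}
As $m^n\to\infty$, we have $|\Exc_n|=o(w_n)$.
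\end{lemma}

\begin{proof}
We use the bounds $w_n\ge w_2^{\,L}\ge w_1^{\,M}=2^{N-M}$. There are
$n!\,(m!)^n=2^{o(N)}$ possible symmetries. If $g$ moves $\mov(g)$ profiles, then it
is a symmetry of at most $2^{N-\mov(g)/2}$ games.

Suppose that every symmetry of $G$ moves choices of at most one player. Then
choices in the same orbit belong to the same player and win against the same
tuples. Changing one coordinate at a time shows that no winning profile exhibits a
bad symmetry. So every exceptional game has a symmetry $g$ that moves choices of at
least two players.

\emph{Let $m\ge3$.} Suppose first that $g$ maps every choice set to itself. Let
$r\ge2$ be the largest number of choices of one player that it moves. Then
$\mov(g)\ge rM$, and also $\mov(g)\ge N(1-(1-2/m)^2)\ge8M/3$. These bounds imply
$\mov(g)/2\ge M+rM/6$. There are at most $m^{rn}=N^r$ such $g$ for given $r$. Since
$N\le M^2$, the number of games in question is at most
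\[
 2^{N-M}\sum_{r\ge2}\bigl(N2^{-M/6}\bigr)^r=o(2^{N-M}).
\]

Suppose next that $g$ moves a player. In a profile fixed by $g$, some coordinate
determines another, so at most $M$ profiles are fixed. This accounts for at most
$2^{(N+M)/2+o(N)}$ games. For $m\ge4$, we have $(N+M)/2\le5N/8$, whereas
$N-M\ge3N/4$. For $m=3$, we have $2^{(N+M)/2}=64^{N/9}$, whereas
$w_2^{\,L}=100^{N/9}$. In both cases the number of games is $o(w_n)$.

\emph{Let $m=2$.} Now $w_n\ge6^{N/4}$. If $g$ permutes the players in $r$ cycles,
then it fixes either $0$ or $2^r$ profiles. So a nontrivial $g$ fixes at most $N/4$
profiles, unless it is a \emph{reflection}: an involution that exchanges two
players and fixes all choices of the others. At most $2^{5N/8+o(N)}$ games have a
nontrivial symmetry that is not a reflection. This is $o(6^{N/4})$, since
$2^{5/2}<6$.

The product of two distinct reflections is nontrivial and is not a reflection. So
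each remaining exceptional game has just one nontrivial symmetry, a reflection
$g$. In such a game, a winning profile fixed by $g$ exhibits no bad symmetry. Thus,
if $c$ generates a bad symmetry, then all $N/4$ fixed profiles containing $c$ lose.
As $g$ has $3N/4$ orbits on profiles, there are at most $2^{N/2}$ games for each
pair $(g,c)$. The total is again $o(6^{N/4})$.
\end{proof}

\subsection{The number of solved games and the depth of reasoning}

We can now prove the main result. It applies in particular to CRC, to \CE{}, and
to the principle of Example~\ref{ex:stronger}.

\begin{theorem}\label{thm:main}
Let $n,m\ge2$ and $m^n\to\infty$. Let $\mathrm P$ be a DS principle that solves
every $\mathrm{CRC}$-solvable game, and choose $G$ uniformly from $s(\mathrm P)$.
The following hold, with error terms independent of $\mathrm P$.
\begin{enumerate}
\item[(a)] With probability $1-o(1)$, both $\mathrm{COC}$ and $\mathrm{CRC}$ solve
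$G$. No DS principle solves more than $(1+o(1))|s(\mathrm{COC})|$ games.
\item[(b)] $(1-o(1))\,w_n\le|s(\mathrm P)|\le(1+o(1))\,(nm)^{3+\log_mn}\,w_n$.
\item[(c)] Uniformly for integers $k\ge0$,
\[
 \Pr[\dep(G)\le k]=\exp(-m^{n-k}/w_k)+o(1).
\]
Also, $\mathrm{SW}$ solves $G$ with probability $\exp(-m^{n-1}/2^{m-1})+o(1)$.
\item[(d)] With probability $1-o(1)$, we have $\log_mn-1<\dep(G)<\log_mn+3$, and no
sequence of fewer than $\dep(G)$ rounds, each removing an arbitrary set of currently
dominated choices, makes $G$ all-winning.
\end{enumerate}
\end{theorem}

\begin{proof}
We first prove (b), (c), (d) and the first sentence of (a) with $\Red_n$ in place
of $s(\mathrm P)$, so that $G\sim\mu_{n,1}$. The lower bound $|\Red_n|\ge w_n$ is
\eqref{eq:lower}. Put $\lambda_k=m^{n-k}/w_k$, which decreases with $k$. By passing
to subsequences, we may assume that either $n$ is fixed or $n\to\infty$.

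\emph{Let $n$ be fixed}, so that $m\to\infty$. Only one game is all-winning. So by
Lemma~\ref{lem:few}, with probability $1-o(1)$ the game $G$ has a surely winning
choice and depth exactly $1$. Since $\lambda_0\to\infty$, $\lambda_1\to0$ and
$\log_mn\to0$, the probabilistic claims follow. Counting the games with a surely
winning choice gives $|\Red_n|\le(1+o(1))\,nm\,2^{N-M}\le(1+o(1))\,nm\,w_n$.

\emph{Let $n\to\infty$.} Let $K$ be the least integer $k\geq 0$ with
$w_k>m^{2(n-k)/3}$. Then $K\ge1$. For $k\ge1$, we have
$m^{m^{k-1}}\le w_k<2^{m^k}$. The first inequality gives
$K\le\lceil\log_mn\rceil+1$. The second gives $m^K>2(n-K)/3\ge n/m$ for large $n$.
Thus
\begin{equation}\label{eq:K}
 \log_mn-1<K<\log_mn+2,\qquad n-K\to\infty.
\end{equation}

Apply Lemma~\ref{lem:dense} with parameters $(n-k,w_k)$ for $k=0,\dots,K-1$, and
then Lemma~\ref{lem:sparse} with parameters $(n-K,w_K)$. We obtain coupled games
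$G=H_0,H_1,\dots,H_K$, where $H_k\sim\mu_{n-k,w_k}$. Since
$\sum_{k<K}2^{-(n-k)}=o(1)$, the following event has probability $1-o(1)$:
\begin{quote}
for every $k<K$, the game $H_k$ has a leader whose slice is $H_{k+1}$, and $H_K$
has a surely winning choice.
\end{quote}
On this event, $k\le K$ applications of either IRC or IOC turn $G$ into $H_k$; here
we omit the players who have only one choice left. One further application gives an
all-winning game. So CRC and COC both solve $G$. The depth is $K$ if $H_K$ is
all-winning, and $K+1$ otherwise.

For $k=K$, the formula in (c) now follows from Lemma~\ref{lem:sparse}. It also
holds for the other $k$, because
\[
 \lambda_k\ge2^{(n-K)/3}\quad(k<K),\qquad
 \lambda_k\le m^{n-K}/w_K^2\le2^{-(n-K)/3}\quad(k>K).
\]
On the event above, $\dep(G)\le1$ if and only if the leader of $G$ is surely
winning, that is, if and only if SW solves $G$. As $w_1=2^{m-1}$, this completes
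(c).

The bounds in (d) follow from \eqref{eq:K}. Consider now an arbitrary sequence of
rounds. Suppose that the current game arises from some $H_k$ with $k<K$ by removing
choices of the leader's player only, and that she retains the leader and another
choice. By (L1), this game is not all-winning and the leader is not dominated. By
(L2), no other player has a dominated choice. So the next round leads either to
another such restriction of $H_k$, or to $H_{k+1}$. Hence at least $K$ rounds are
needed, and at least $K+1$ unless $H_K$ is all-winning. This proves (d).

Lemma~\ref{lem:dense} also gives $|\Red_n|\le(1+o(1))(nm)^KZ_{n-K}(w_K)$. By
Lemma~\ref{lem:sparse} and ($\star$),
\[
 Z_{n-K}(w_K)\le(1+o(1))\,nm\,w_{K+1}^{\,m^{n-K-1}}\le(1+o(1))\,nm\,w_n.
\]
Together with \eqref{eq:K}, this proves (b).

\emph{Finally, we return to $\mathrm P$.} We have shown that $s(\mathrm{CRC})$ and
$s(\mathrm{COC})$ each contain all but $o(|\Red_n|)$ of the games in $\Red_n$. By
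\eqref{eq:incl}, every DS principle solves only games in $\Red_n\cup\Exc_n$, and
$|\Exc_n|=o(|\Red_n|)$ by Lemma~\ref{lem:exc}. This proves the second sentence of
(a). Since $s(\mathrm{CRC})\subseteq s(\mathrm P)$, it also shows that
$s(\mathrm P)$ and $\Red_n$ differ in $o(|\Red_n|)$ games. So all the claims
transfer to $s(\mathrm P)$.
\end{proof}

\begin{remark}
By \cite[Section 5]{GKR}, a single structural convention solves every game in which
some winning profile exhibits no bad symmetry. This includes every non-exceptional
game with $W_G\ne\emptyset$. For fixed $m$, a convention therefore solves
$(1-o(1))\,2^{m^n}$ games, whereas the best DS principles solve
$\gamma_m^{\,m^n}n^{O(\log n)}$, with $\gamma_m<2$.
\end{remark}

\section{Concluding remarks}

We have measured the reach of dominance and symmetry in games where all players
have equally many choices. The top of the hierarchy of \cite{GKR} is asymptotically
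optimal among the DS principles. With many players, a typical solved game has a
simple structure: about $\log_mn$ players settle their choices one after another,
and the choices of all the remaining players are then irrelevant.

The theorem does not bound every principle that might be regarded as purely
rational. The following questions remain open.
\begin{itemize}
\item A player who believes that the others choose independently may discard a
choice that is undominated but is never a best reply to a fully mixed independent
belief. Can iterating this reasoning increase the growth constant $\gamma_m$?
\item Following \cite{GKR}, we use only symmetries of the original game. Does
Theorem~\ref{thm:main} survive if ES may also be applied to the intermediate
restrictions?
\item What replaces the sequence \eqref{eq:w} when the players have different
numbers of choices?
\end{itemize}

\end{document}
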